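# MULTIPLE UPDATING WITHOUT CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Johnson [4] proved that the independence assumptions behind the odds-updating formula of Duda, Hart, and Nilsson [1], when imposed on $n\ge3$ exclusive and exhaustive hypotheses, allow at most one item of evidence to update each hypothesis. We ask how much of this limit remains if only the formula is kept. We require it to be exact for every hypothesis and every conjunction of the items, but not for negated items, and we require that the evidence rule out no hypothesis. The largest number of items that can update one hypothesis is then $n^{1-o(1)}$: it is at most $n-1$, and for large $n$ it is at least $n/(\log n)^{42}$. In the examples that give the lower bound, the items can all have any prescribed likelihood ratio for the chosen hypothesis, although the probability of that hypothesis remains small.

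## BACKGROUND

In the scheme of Duda, Hart, and Nilsson [1], each item of evidence multiplies the odds on a hypothesis by a likelihood ratio. The usual justification is that the items are independent given the hypothesis and also given its negation. Pednault, Zucker, and Muresan [2] argued that these assumptions forbid all updating when they are made for three or more exclusive and exhaustive hypotheses. Glymour [3] found a counterexample. Johnson [4] then established the correct limit: each hypothesis can be updated by one item, but never by two.

Heckerman [5] and Heckerman and Horvitz [6] moved the argument from the assumptions to the scheme itself. They identify *modularity*, the requirement that the effect of an item not depend on which other items are known, with conditional independence. In [6] Johnson's theorem is then applied to modular rule bases.

That identification depends on the treatment of negated evidence. Suppose that both $E$ and $\overline E$ have fixed likelihood ratios $\lambda\ne\overline\lambda$ for $H$. In any context $e$, the numbers $p=P(E\mid He)$ and $q=P(E\mid\overline He)$ satisfy $p=\lambda q$ and $1-p=\overline\lambda(1-q)$. They are therefore independent of $e$. If rules fire only on items reported true, the second equation is missing, and the theorem of [4] does not apply. We determine, up to a power of $\log n$, what takes its place. We have not found this question treated in earlier work.

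Our assumptions are as follows. The hypotheses $H_1,\dots,H_n$ are exclusive and exhaustive, and $n\ge3$. The items are propositions $E_1,\dots,E_m$, and $E_J$ denotes the conjunction of those with indices in $J$. We adopt Glymour's condition that no hypothesis is ruled out:

$$P(H_iE_1\cdots E_m)>0\qquad(1\le i\le n).\tag{1}$$

In place of independence we assume that, for every $i$ and every $J\subseteq\{1,\dots,m\}$,

$$\frac{P(H_i\mid E_J)}{P(\overline H_i\mid E_J)}=\frac{P(H_i)}{P(\overline H_i)}\prod_{j\in J}\lambda_{ij},\qquad \lambda_{ij}=\frac{P(E_j\mid H_i)}{P(E_j\mid\overline H_i)}.\tag{2}$$

A distribution satisfying (1) and (2) is an *exact model*. We say that $E_j$ *updates* $H_i$ if $\lambda_{ij}\ne1$. Let $\mu(n)$ be the largest number of items that update a single hypothesis in an exact model with $n$ hypotheses. We prove that, for all sufficiently large $n$,

$$\frac{n}{(\log n)^{42}}\le\mu(n)\le n-1.\tag{3}$$

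The next two sections give the lower bound. The section after them gives the upper bound, which holds for every $n\ge3$.

## COUNTEREXAMPLES

Three hypotheses already permit multiple updating.

| $H_i$: | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $P(E_1E_2H_i)$: | 4/54 | 1/54 | 1/54 |
| $P(E_1\overline E_2H_i)$: | 5/54 | 2/54 | 5/54 |
| $P(\overline E_1E_2H_i)$: | 5/54 | 5/54 | 2/54 |
| $P(\overline E_1\overline E_2H_i)$: | 4/54 | 10/54 | 10/54 |

The prior odds are all $1/2$. The likelihood ratios are $(2,\frac25,1)$ for $E_1$ and $(2,1,\frac25)$ for $E_2$. Given $E_1E_2$ the odds are $(2,\frac15,\frac15)$, so (2) holds, and each item doubles the odds on $H_1$. Conditional independence fails, since $P(E_1E_2\mid H_1)=2/9$ while $P(E_1\mid H_1)P(E_2\mid H_1)=1/4$.

To build larger examples we eliminate the distribution. Let $\sigma(x)=1/(1+e^{-x})$.

*Lemma 1.* Real numbers $a_i$ and $b_{ij}$ are the log prior odds and log likelihood ratios of an exact model if and only if

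$$\sum_{i=1}^n\sigma\Big(a_i+\sum_{j\in J}b_{ij}\Big)=1\qquad\text{for every }J.\tag{4}$$

The model can be chosen so that the $E_j$ are unconditionally independent.

*Proof.* In an exact model the terms of (4) are the posterior probabilities given $E_J$. Conversely, assume (4) and call its terms $p_i(J)$. To the event that $H_i$ holds and exactly the items in $S$ are true, assign the probability

$$\sum_{J\supseteq S}(-1)^{|J\setminus S|}\,\theta^{|J|}\,p_i(J).$$

These numbers are all positive for small $\theta>0$. Möbius inversion gives $P(H_iE_J)=\theta^{|J|}p_i(J)$. Hence $P(E_J)=\theta^{|J|}$ and $P(H_i\mid E_J)=p_i(J)$. ∎

System (4) has $2^m$ equations in $n(m+1)$ unknowns. Nevertheless it has nontrivial solutions with $m$ nearly as large as $n$.

*Theorem 1.* For every sufficiently large even $m$, every $n\ge m(\log m)^{42}$, and every $\lambda>0$, there is an exact model with $\lambda_{11}=\dots=\lambda_{1m}=\lambda$.

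The lower bound in (3) follows by taking $\lambda=2$ and letting $m$ be the least even integer above $n/(\log n)^{42}$.

We shall make the left side of (4) a function of $|J|$ alone. A correction with a freely chosen sign will cost $2m$ hypotheses, so we can afford few such corrections. We spend them on the first $R$ even Taylor coefficients of that function. The following lemma, proved in the next section, controls the remaining coefficients. Put

$$M=m/2,\qquad \ell=\lceil\log m\rceil,\qquad R=\ell^{15},\qquad N=m\ell^{41},$$

and write $[t^r]h$ for the coefficient of $t^r$ in $h$.

*Lemma 2.* Let $m$ be large and even. To each $w=(w_{R+1},\dots,w_M)$ in the closed unit ball of $\mathbb R^{M-R}$ one can assign $N$ functions $h_\nu(t)=\sigma(a_\nu+b_\nu t)$, with real $a_\nu,b_\nu$ depending continuously on $w$, such that:

- each $h_\nu$ is holomorphic for $|t|\le2$ and satisfies $h_\nu(0)\le m^{-2}$;
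- whenever $|w|=1$,

$$\sum_{r=R+1}^M w_r\,[t^{2r}]\sum_{\nu=1}^Nh_\nu>0.$$

*Proof of Theorem 1.* We use a consequence of Brouwer's theorem. Let $Z=(Z_1,Z_2)$ be a continuous map from the product of the closed unit balls of $\mathbb R^R$ and $\mathbb R^{M-R}$ into $\mathbb R^R\times\mathbb R^{M-R}$. Suppose that

$$\alpha\cdot Z_1(\alpha,w)>0\ \text{ if }|\alpha|=1,\qquad w\cdot Z_2(\alpha,w)>0\ \text{ if }|w|=1.\tag{5}$$

Then $Z$ has a zero. Indeed, the map that sends $(\alpha,w)$ to the point of the product nearest $(\alpha,w)-Z(\alpha,w)$ has a fixed point, and (5) forces $Z$ to vanish there. By compactness, (5) survives small uniform perturbations of $Z$.

Let $F_w(t)=\sum_\nu\big(h_\nu(t)+h_\nu(-t)\big)$ and $c_r(w)=[t^{2r}]F_w$. The matrix $(q^{2r-1})_{1\le q,r\le R}$ is invertible. So for $1\le r\le R$ some linear combination of the functions $t\sinh(qt)$, $1\le q\le R$, has the form $\Pi_r(t)=t^{2r}+O(t^{2R+2})$. Put

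$$W(t)=F_w(t)+\sum_{r=1}^R\big(\alpha_r-c_r(w)\big)\,\kappa^{-2r}\,\Pi_r(\kappa t).$$

The coefficient of $t^{2r}$ in $W$ is $\alpha_r$ for $1\le r\le R$, and $c_r(w)+O(\kappa^2)$ for $R<r\le M$. Fix $\kappa>0$ so small that this vector of $M$ coefficients satisfies (5). We can write

$$W(t)=F_w(t)+\sum_{q=1}^R2\beta_q\,t\sinh(\kappa qt),$$

where the $\beta_q$ are continuous in $(\alpha,w)$. Fix $\Lambda$ greater than all values of all the $|\beta_q|$.

Now let $\varepsilon>0$ be small. Put $e_q^\pm=\log\big(\varepsilon(\Lambda\pm\beta_q/2)\big)$, and associate with $J$ the number $t=\varepsilon(|J|-M)$. We introduce three groups of hypotheses by specifying their probabilities given $E_J$. In every case the log odds are an affine function of the indicator vector of $J$, as (4) requires.

1. There are $2N$ hypotheses with probabilities $h_\nu(t)$ and $h_\nu(-t)$.
2. For each $q\le R$ and $j\le m$ there are two hypotheses. Their probabilities are $\sigma(e_q^++\kappa qt)$ and $\sigma(e_q^--\kappa qt)$ if $j\in J$, and $\sigma(e_q^-+\kappa qt)$ and $\sigma(e_q^+-\kappa qt)$ otherwise.
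3. There are two hypotheses with probabilities $\sigma\big(a\pm(|J|-M)\log\lambda\big)$. The one with the plus sign is $H_1$.

For a given $q$, the second group has total probability $S_q(t)+S_q(-t)$, where

$$S_q(t)=(M+t/\varepsilon)\,\sigma(e_q^++\kappa qt)+(M-t/\varepsilon)\,\sigma(e_q^-+\kappa qt)=\beta_q\,te^{\kappa qt}+O(\varepsilon).$$

The estimate is uniform in $(\alpha,w)$ and in complex $|t|\le1$. So the total of the first two groups is an even holomorphic function of $t$ that tends uniformly to $W$ as $\varepsilon\to0$.

Regard this total as a function of $t^2$. For $r=1,\dots,M$, form its divided difference at the nodes $0,\varepsilon^2,(2\varepsilon)^2,\dots,(r\varepsilon)^2$. By Cauchy's formula it tends uniformly to $[t^{2r}]W$. Fix $\varepsilon$ so small that the vector of these divided differences satisfies (5).

The total of the third group also depends only on $t^2$, and it tends to zero as $a\to-\infty$. So for sufficiently negative $a$, the divided differences of the total of all three groups still satisfy (5). They therefore vanish for some $(\alpha,w)$, and the total is then the same for every $J$.

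Since $W(0)\le2N/m^2<1/4$, this common value is less than $1/2$ when $\varepsilon$ is small and $a$ is sufficiently negative. We have used $2N+2Rm+2<n$ hypotheses. Divide the remaining probability equally among the others, independently of $J$. Then (4) holds, and Lemma 1 supplies the model. ∎

If we take $R=M$ and omit the first group, the same proof needs no appeal to Lemma 2. It gives the conclusion of Theorem 1 for every even $m\ge2$ and every $n\ge m^2+3$.

## SUMS OF LOGISTIC FUNCTIONS

We now prove Lemma 2. It is a statement about quadrature with equal weights, because each hypothesis enters (4) with coefficient 1. We follow Kane's method [7], also presented by Gilboa and Peled [8], which reduces such questions to bounding the variation of functions along a path. A related use of Brouwer degree appears in [9]. What has to be supplied here is a path of logistic functions that are all small at the origin, together with a nearly linear bound on the variation.

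The letters $C$ and $c$ denote positive absolute constants, and $m$ is always large. Set

$$A=3\ell,\quad T=\ell^3,\quad L=10T,\quad V=6T,\quad \delta=\frac1{m\ell^7},\quad \tau=e^{-\ell^8}.$$

For $\rho\ge A$ and real $v$, define

$$s=\arctan(\sinh v),\qquad y=2+s,\qquad x=\rho+\tfrac12\log\big(\tfrac12\cosh v\big)=\rho-\tfrac12\log(2\cos s),$$

$$h_{\rho,v}(t)=\sigma\big(\pi(t-x)/y\big).$$

We have $0.42<y<3.6$ and $x\ge\rho+|v|/2-\log2$. Thus $h_{\rho,v}(0)\le m^{-2}$. The poles of $h_{\rho,v}$ are the points $x+\mathrm iky$ with $k$ odd, and each has residue $y/\pi$.

Given $w\ne0$, put $\phi(t)=\sum_{r=R+1}^Mw_rt^{-2r-1}$. Apply the residue theorem to $\phi\,h_{\rho,v}$ on large rectangles whose horizontal sides pass midway between poles. This gives

$$f_w(\rho,v):=\sum_{r=R+1}^Mw_r[t^{2r}]h_{\rho,v}=-\frac y\pi\,g(x,y),\qquad g(x,y)=\sum_{k\text{ odd}}\phi(x+\mathrm iky).\tag{6}$$

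We write $G(\rho,v)=g(x,y)$. This function is real.

For positive odd $k$, the $k$th pole ranges over the closed region

$$D_k=\big\{X+\mathrm iY:\ |Y/k-2|<\pi/2,\ \ e^{-2(X-A)}\le2\cos(Y/k-2)\big\}.$$

Its boundary is the curve $\rho=A$. Let $K$ be the union of the $D_k$. Since $2\cos1>1$ and the intervals $[k,3k]$ cover $[1,\infty)$, the set $K$ contains the quadrant $Q=\{X\ge A,\ Y\ge1\}$. Let $Q'=\{X\ge A+\frac15,\ Y\ge\frac65\}$.

*Lemma 3.* Let $\psi$ be an odd or even real linear combination of $t^{-R},\dots,t^{-2m}$, with $|\psi|\le1$ on $K$. Then:

(a) $|\psi(t)|\le e\,(T/|t|)^R$ for $|t|\ge T$. In particular, $|\psi(t)|\le e^{-R}(T/|t|)^3$ for $|t|\ge3T$.

(b) $|\psi|\le C$ at all points within distance $1/(mT)$ of $K$.

(c) $|\psi(t)|\le Ce^{-cR/T^2}(T/|t|)^3$ on $Q'$.

*Proof.* The function $|\psi|$ is symmetric about both axes. We first record a form of the Bernstein–Walsh inequality. If $|\psi|\le1$ on a disc with center $z$ and radius $r<|z|$, then for $t\neq0$ outside the disc,

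$$|\psi(t)|\le\left(1+\frac{|z|^2\,(|t-z|^2-r^2)}{r^2|t|^2}\right)^m.\tag{7}$$

To see this, let $B(t)=rt/\big(r^2+\bar z(t-z)\big)$. Then $\psi B^{2m}$ is holomorphic outside the disc, including at $0$ and $\infty$, and

$$|B(t)|^{-2}=1+\frac{(|z|^2-r^2)(|t-z|^2-r^2)}{r^2|t|^2}.$$

In particular $|B|=1$ on the circle, and the maximum principle gives (7).

(a) Applying (7) to the disc of radius 1 about $A+1+2\mathrm i$ shows that $\log|\psi|\le m^2/2$ for $|t|\ge1$. Consider the half-strips $\{|X|\le A,\ Y\ge1\}$ and $\{X\ge A,\ |Y|\le1\}$. On their long sides $|\psi|\le1$, and $\psi$ vanishes at infinity. So on these half-strips $\log|\psi|$ is bounded by the respective harmonic functions

$$m^2\cos(X/A)\,e^{-(Y-1)/A}\qquad\text{and}\qquad m^2\cos(Y)\,e^{-(X-A)}.$$

Both are at most 1 where $|t|\ge T$. The half-strips, $Q$, and their reflections cover the set $|t|\ge T$, so $|\psi|\le e$ there. Now apply the maximum principle to $t^R\psi(t)$.

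(b) By (a) we may assume that $|t|<T$, and also that $t\notin K$. A nearest point $p$ of $K$ lies on the boundary of some $D_k$ with $k\le3T$. Put $\chi(X,Y)=2\cos(Y/k-2)-e^{-2(X-A)}$. At $p$ the gradient of $\chi$ has length at least $2/k$. Within distance 1 of $p$, its second derivatives are bounded by $C$.

Let $\mathbf n$ be the inward unit normal at $p$, and let $r=c/k$. If $|u-r\mathbf n|\le r$, then $|u|^2\le2r\,u\cdot\mathbf n$. Hence, for small $c$,

$$\chi(p+u)\ge(2/k-Cr)\,u\cdot\mathbf n\ge0.$$

The disc of radius $r$ about $z=p+r\mathbf n$ therefore lies in the component $D_k$ of $\{\chi\ge0\}$. Since $|t-z|\le r(1+C/m)$ and $|z|\le2|t|$, inequality (7) gives $|\psi(t)|\le(1+C/m)^m\le C$.

(c) Take the square of side $3T$ with lower left corner $A+\mathrm i$. We have $\log|\psi|\le0$ on its left and bottom sides, and $\log|\psi|\le-R$ on the other two, by (a). Hence

$$\log|\psi|\le-\frac{R\,(X-A)(Y-1)}{9T^2}$$

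on the square. This proves (c) on the part of $Q'$ inside the square, and (a) proves it on the rest. ∎

Let $\rho_j=A+j/(T^2m^2)$ for $0\le j<T^2$. Let $\Gamma$ be the path in the $(\rho,v)$-plane that traverses the segments $\{\rho_j\}\times[-V,V]$ in alternating directions, joining them along the lines $v=\pm V$.

*Lemma 4.* For every $w\ne0$, the maximum of $f_w$ on $\Gamma$ is positive, and

$$\operatorname{Var}_\Gamma f_w\le Cm\ell^{40}\max_\Gamma f_w.$$

*Proof.* Rescale $w$ so that $\max_K|\phi|=1$.

The functions $x$ and $y$ extend holomorphically to $|\operatorname{Im}v|\le1$ with bounded derivatives. Perturb real $\rho\ge A$ and $v$ by complex numbers of modulus at most $\delta$. The points $x+\mathrm iky$ with $|k|<L$ then move by at most $CL\delta\le1/(mT)$. Those with $|k|>L$ have modulus at least $0.4|k|$. By Lemma 3(a) and (b), $G$ is holomorphic on this complex neighborhood, and there

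$$|G|\le CT.\tag{8}$$

If $|v|\ge V$, all the points have real part at least $3T$ and modulus at least $c(|v|+|k|)$. So on the corresponding part of the neighborhood,

$$|G|\le CT^3e^{-R}/|v|^2.\tag{9}$$

*Step 1: $G$ has nearly zero mean on each segment.* Fix $\rho\ge A$ and a positive odd $k$. Since $dv=ds/\cos s$,

$$I_k:=\int_{\mathbb R}\phi(x+\mathrm iky)\,dv=\int_{-\pi/2}^{\pi/2}\phi(\gamma(s))\,\frac{ds}{\cos s},$$

where

$$\gamma(s)=\rho+2\mathrm ik+\mathrm i(k-\tfrac12)s-\tfrac12\log(1+e^{-2\mathrm is}).$$

In the half-strip $|\operatorname{Re}s|<\pi/2$, $\operatorname{Im}s<0$, we have $\operatorname{Re}\gamma\ge A-1$, so the integrand is holomorphic. It decays as $\operatorname{Im}s\to-\infty$. At the two corners $\phi(\gamma(s))\to0$, so small arcs around them contribute nothing in the limit.

We may therefore move the contour to the sides $s=\pm\pi/2-\mathrm i\xi$, $\xi>0$. There $|\cos s|=\sinh\xi$ and

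$$\gamma=\rho+(k-\tfrac12)\xi-\tfrac12\log(1-e^{-2\xi})+\mathrm i\Big(2k\pm(k-\tfrac12)\frac\pi2\Big).$$

The imaginary part is at least $2-\pi/4>6/5$. The real part is at least $\rho-\frac12\log(e^{-\xi}-e^{-3\xi})>A+1/5$. Thus the new contour is mapped into $Q'$. Moreover, $|\gamma|\ge ck$ throughout, and $|\gamma|\ge c\big(k+\log(1/\xi)\big)$ for $\xi<1$. Lemma 3(c) now gives

$$|I_k|\le CT^3e^{-cR/T^2}k^{-2}.$$

Negative $k$ give the complex conjugates. The sum over $k$ commutes with the integral because $\phi(t)=O(|t|^{-3})$. Using (9) and $R/T^2=\ell^9$, we obtain

$$\left|\int_{-V}^VG(\rho,v)\,dv\right|\le\tau.\tag{10}$$

*Step 2: $G$ is not too small on the segments.* We must exclude excessive cancellation among the terms of (6). Let $\psi=\phi^{(L)}$ and $b=\max_K|\psi|$.

Choose a point of $K$ where $|\phi|=1$, and form there the $L$th forward difference of $\phi$ with real step $3T$. By Lemma 3(a), its modulus is at least $1-2^Le^{-R}\ge1/2$. Since $K$ is closed under translation to the right, its modulus is at most $(3T)^Lb$. Hence $b\ge\frac12(3T)^{-L}$.

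By the maximum principle, $|\psi|=b$ at a boundary point $x^*+\mathrm ik^*y^*$ of some $D_{k^*}$. Let $(A,v^*)$ be its parameters. Lemma 3(a), applied to $\psi/b$, shows that this point has modulus less than $3T$. Thus $k^*<L$ and $|v^*|<V-1$.

For $0\le q<L$,

$$\partial_x^{L-q}\partial_y^q\,g(x^*,y^*)=\sum_{k\text{ odd}}(\mathrm ik)^q\,\psi(x^*+\mathrm iky^*).\tag{11}$$

The terms with $|k|>L$ contribute at most

$$eb\sum_{|k|>L}|k|^L\Big(\frac{L}{4|k|}\Big)^R\le be^{-R}.$$

There are $L$ odd integers with $|k|<L$. Take the polynomial of degree less than $L$ that equals 1 at $k^*$ and 0 at the others. The moduli of its coefficients sum to at most $L^L$. Combining the equations (11) with these coefficients isolates the term $k^*$. So one of the derivatives in (11) has modulus at least $b/(2L^L)$.

In the coordinates $(\rho,v)$,

$$\partial_x=\partial_\rho,\qquad \partial_y=\cosh v\,\partial_v-\tfrac12\sinh v\,\partial_\rho.$$

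Expanding a product of $L$ of these operators gives derivatives of order at most $L$. The moduli of their coefficients sum to at most $(L+2)^Le^{L|v|}$. It follows that some Taylor coefficient of $G$ at $(A,v^*)$, of order at most $L$, has modulus at least $e^{-C\ell^6}$.

Put $d=T^2=\ell^6$, and let $\eta$ be the maximum of $|G|$ on the grid

$$\Big(A+\frac{j}{dm^2},\ v^*+\frac{j'}{dm^2}\Big),\qquad 0\le j,j'<d.$$

This grid lies on the segments of $\Gamma$. By (8), the Taylor polynomial of $G$ of total degree less than $d$ differs from $G$ on the grid by at most $CT(m^2\delta)^{-d}$.

By Lagrange's formula, a polynomial in one variable of degree less than $d$, bounded by 1 at the points $j/d$, has coefficients at most $(2d)^d$ in modulus. Applying this in each variable gives

$$e^{-C\ell^6}\le m^{2L}(2d)^{2d}\big(\eta+CT(m^2\delta)^{-d}\big).$$

Here $m^{2L}(2d)^{2d}=e^{O(\ell^6\log\ell)}$, whereas $(m^2\delta)^{-d}=e^{-(1-o(1))\ell^7}$. Therefore

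$$\eta\ge e^{-\ell^7}.\tag{12}$$

*Step 3: the variation.* Fix $\rho=\rho_j$, and divide $[-V,V]$ into intervals $I$ of lengths between $\delta/16$ and $\delta/8$. Let $p$ be the Taylor polynomial of $G$ in $v$, of degree $D=\ell^8$, at the midpoint of $I$. By (8), both $|G-p|$ and $\delta|G'-p'|$ are at most $\tau$ on $I$.

Markov's inequality, $\max_I|p'|\le2D^2|I|^{-1}\max_I|p|$, implies that $\max_I|p|\le CD^2|I|^{-1}\int_I|p|$. Also $\operatorname{Var}_Ip\le2D\max_I|p|$, since $p$ has at most $D$ monotone pieces. Summing over the intervals, we find that on the segment

$$\max|G|+\operatorname{Var}G\le CD^3\delta^{-1}\Big(\int_{-V}^V|G|\,dv+T\tau\Big).$$

Let $\Theta$ be the maximum on $\Gamma$ of the negative part of $G$. By (10), $\int_{-V}^V|G|\,dv\le\tau+4V\Theta$. Thus on every segment

$$\max|G|+\operatorname{Var}G\le Cm\ell^{34}(\Theta+\tau).\tag{13}$$

Comparison with (12) shows that $\Theta\ge\tau$. By (9) and Cauchy's estimate, the total variation of $G$ on the joins is at most $\tau$.

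Finally, $f_w=-yG/\pi$, where $y$ lies between $0.42$ and $3.6$, is monotone on each segment, and is constant on each join. Hence $\max_\Gamma f_w\ge c\Theta>0$. Summing (13) over the $\ell^6$ segments gives $\operatorname{Var}_\Gamma f_w\le Cm\ell^{40}\Theta$. ∎

*Proof of Lemma 2.* Parametrize $\Gamma$ by $u\in[0,1]$. For $|w|\le1$, let $P_w$ be the probability measure on $[0,1]$ with density proportional to $e^{\beta f_w(u)}$.

As $\beta\to\infty$, the integral $\int f_w\,dP_w$ tends to $\max f_w$. The convergence is uniform on $|w|=1$, because the $f_w$ are equicontinuous. By Lemma 4 and compactness, $\max f_w$ is bounded below on that sphere by a positive number. So we can fix $\beta$ such that $\int f_w\,dP_w>\frac12\max f_w$ whenever $|w|=1$.

For $0\le\nu\le N$, let $u_\nu(w)$ be the $\nu/N$ quantile of $P_w$. The density is positive and jointly continuous, so $u_\nu$ is continuous in $w$. Each interval $[u_{\nu-1},u_\nu]$ has measure $1/N$. Hence, for $|w|=1$,

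$$\frac1N\sum_{\nu=1}^Nf_w(u_\nu)\ge\int f_w\,dP_w-\frac{\operatorname{Var}_\Gamma f_w}{N}\ge\Big(\frac12-\frac C\ell\Big)\max f_w>0.$$

Take $h_\nu$ to be the function $h_{\rho,v}$ at the point $u_\nu(w)$ of $\Gamma$. Its poles have real part at least $A-1>2$, and $h_\nu(0)\le m^{-2}$. ∎

## IMPOSSIBILITY OF UPDATING BY $n$ ITEMS

*Theorem 2.* In an exact model with $n\ge3$ hypotheses, discard the items that update no hypothesis. The vectors $b_j=(\log\lambda_{1j},\dots,\log\lambda_{nj})$ of the remaining items, together with $\mathbf 1=(1,\dots,1)$, are linearly independent. In particular, at most $n-1$ items remain.

*Proof.* Multiply the equation $\sum_i\sigma(u_i)=1$ by $\prod_i(1+e^{u_i})$. It becomes

$$\Psi(u):=\sum_{|S|\ge2}(|S|-1)\exp\Big(\sum_{i\in S}u_i\Big)=1,$$

where $S$ ranges over subsets of $\{1,\dots,n\}$. Every partial derivative of $\Psi$ is positive. Also $\Psi$ is strictly convex, because for $n\ge3$ the sums $u_i+u_k$ with $i\ne k$ determine $u$.

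Let $u_J$ be the vector of log odds given $E_J$, and put $g_J=\nabla\Psi(u_J)$. All the $u_J$ lie on the surface $\Psi=1$. Strict convexity gives $g_J\cdot(u-u_J)<0$ for every other point $u$ of that surface. Adding $j$ to $J$, or deleting it, changes $u_J$ by $\pm b_j\ne0$. Therefore

$$g_J\cdot b_j>0\quad(j\in J),\qquad g_J\cdot b_j<0\quad(j\notin J).$$

Suppose that $\sum_j\alpha_jb_j+\beta\mathbf 1=0$. We may assume that $\beta\ge0$. Take $J=\{j:\alpha_j>0\}$ and form the inner product with $g_J$. Every term is nonnegative, and a term vanishes only if its coefficient does. So all the coefficients are zero. ∎

This completes the proof of (3). Together with the table, it also shows that $\mu(3)=2$.

## DISCUSSION

Johnson's limit of one item per hypothesis does not follow from the updating formula for reported items. That formula imposes a limit of its own, $n-1$, and Theorem 1 shows that this cannot be lowered to $O(n^{1-\varepsilon})$ for any $\varepsilon>0$. Some condition such as (1) is needed for any limit at all. If every $E_j$ is $H_1$ itself, the formula holds for every $m$, with odds $0$ and $\infty$.

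Equation (4) has a second reading. It says that $n$ separate logistic regressions on $m$ binary features, one for each class against the rest, give probabilities that sum to one at every feature vector. So (3) also bounds the largest number of features on which one class probability can depend, in a correctly specified one-against-the-rest logistic model where all feature vectors occur.

The large examples establish possibility, and we do not propose them as knowledge bases. Their items of evidence are rare, and the hypotheses that get updated have small probabilities. We have made no attempt to reduce the exponent 42, and for moderate $n$ the construction with $m^2+3$ hypotheses is the better one. We do not know whether $\mu(n)$ is of order $n$. Nor do we know whether $n^{1-o(1)}$ items of equal strength can carry a hypothesis from a small probability to a probability near one.
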